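# Lexicographic Lipschitz Bandits: The Price of Knowing Neither the Metric nor the Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits on $[0,1]^d$ with $m\ge2$ lexicographically ordered objectives. The learner knows neither the Hölder exponent $\alpha\le1$ and constant $L$ of the payoffs nor the local trade-off $\lambda_*$ between objectives. Sublinear regret is possible when only one of the two is unknown. We show that this can fail when both are.

Let $\bar\lambda=\max\{1,\lambda_*\}$. Suppose the expected regret of the first objective on Lipschitz instances is $\widetilde O(\bar\lambda^pT^{1-\sigma_0})$ for some $p\ge0$ and $\sigma_0>0$. Then the worst-case regret of a lower-priority objective on $\alpha$-Hölder instances with $\lambda_*\le1$ is *linear* whenever
$$(d/\alpha+2)\,\sigma_0>1+p/\lfloor m/2\rfloor,$$
and this threshold is sharp. More generally, consider bounds proportional to $\bar\lambda^{p+i-1}$ for the $i$-th objective. Up to logarithmic factors, we determine the best worst-case regret on every Hölder ball that is compatible with a given guarantee on the Lipschitz ball. One algorithm attains it on all balls simultaneously.

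Finally, if a guarantee of the above form holds for every Lipschitz constant, we construct a single Hölder instance, whose objectives do not conflict at all, on which the regret is not $o(T)$.

**Keywords:** Multiobjective Online Learning, Lexicographic Order, Adaptation to Smoothness

## 1 Introduction

In many sequential decision problems, an action is judged by several criteria of unequal rank. Lexicographic bandits model this by maximizing the first objective, breaking ties by the second, and so on (Tekin and Turgay, 2018; Hüyük and Tekin, 2021).

Xue et al. (2025) brought this model to metric spaces. They introduced the **local trade-off** $\lambda_*$, which limits how much a lower-priority objective can gain per unit lost in the higher-priority ones. Given $\lambda\ge\lambda_*$, their algorithm ADLO has regret $\widetilde O(\Lambda^i(\lambda)T^{(d_z^i+1)/(d_z^i+2)})$ on objective $i$, where $\Lambda^i(\lambda)=1+\lambda+\dots+\lambda^{i-1}$ and $d_z^i$ is a zooming dimension. They also proposed an algorithm for $m=2$ that does not take $\lambda$ as input, and asked how far such parameter-free learning can go.

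Their setting involves two kinds of prior knowledge: **a)** a bound on the trade-off, and **b)** a metric in which the payoffs are 1-Lipschitz. All of their algorithms use b), although the smoothness of an unknown payoff is rarely available in practice. With one objective, giving up b) has a moderate cost. A single algorithm can be nearly minimax optimal on Lipschitz payoffs and have sublinear regret for every Hölder exponent (Hadiji, 2019). It is natural to hope that a) and b) can be given up together, perhaps at the price of a higher power of $\lambda_*$.

We prove that no power of $\lambda_*$ suffices. The obstacle is a **hidden tie**. Consider a region that looks slightly worse than the best arm in the first objective and much better in the second. If the payoffs are smooth, the region is suboptimal and must be abandoned. If they are rough, it may contain a narrow peak that ties in the first objective. Missing this peak costs nothing in the first objective, but it costs a constant per round in the second. Moreover, the instance with the peak has $\lambda_*=0$, so the loss cannot be charged to a large trade-off.

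The table illustrates the effect for $d=1$ and $m=2$. It gives the exponent of $T$ when bounds proportional to $\bar\lambda$ and $\bar\lambda^2$ are allowed for the two objectives. In the last two rows the learner must keep the rate $\widetilde O(T^{2/3})$ on Lipschitz instances.

| Prior knowledge | $\alpha=1$ | $\alpha=1/2$ | $\alpha=1/3$ | $\alpha=1/5$ |
|---|---|---|---|---|
| Metric only | $2/3$ | $3/4$ | $4/5$ | $6/7$ |
| Trade-off only | $2/3$ | $7/9$ | $5/6$ | $8/9$ |
| Neither | $2/3$ | $5/6$ | $14/15$ | $1$ |

Our results concern expected regret on the cube, with Hölder exponents at most one and a known horizon. The main contributions are as follows.

- We give an algorithm for any $m\ge2$ that knows neither the metric nor the trade-off, with a finite-time bound on every Hölder ball (Theorem 1).
- We prove a matching finite-time lower bound for guarantees proportional to $\bar\lambda^{p+i-1}$ (Theorem 2).
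- For these guarantees, we deduce the exact region of adaptive exponents and the roughness at which regret becomes linear. We also obtain the exact price of an unknown Lipschitz constant at the minimax rate in $T$ (Corollaries 1–3).
- We show that an algorithm with such guarantees on all Lipschitz balls fails to have sublinear regret on one fixed Hölder instance with $\lambda_*=0$ (Theorem 3).

## 2 Preliminaries

This section describes the model and then defines the function that governs our bounds.

### 2.1 Learning Setting

The arm space is $\mathcal X=[0,1]^d$ with the supremum norm. An instance is a continuous map $\mu=(\mu^1,\dots,\mu^m):\mathcal X\to[0,1]^m$, where $m\ge2$. In each of $T\ge3$ rounds, the learner plays an arm $x_t$ and observes $\mu(x_t)$ plus noise. Each noise coordinate is conditionally 1-sub-Gaussian. The learner may randomize and may know $T$. Our lower bounds use independent standard Gaussian noise.

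Let $x_*$ maximize $\mu$ in the lexicographic order, and put $\Delta(x)=\mu(x_*)-\mu(x)$. We use the general regret of Xue et al. (2025),
$$R^i(T)=\sum_{t=1}^T\Delta^i(x_t),\qquad i\in[m].$$

Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector. For $\lambda\ge0$, define
$$\mathcal C_\lambda=\Big\{g\in\mathbb R^m:\ g^1\ge0,\ \ -g^i\le\lambda\max_{j<i}g^j\ \text{ for }2\le i\le m\Big\}.$$
The **local trade-off** $\lambda_*$ is the least $\lambda$ such that $\Delta(x)\in\mathcal C_\lambda$ for all $x$. We consider only instances with $\lambda_*<\infty$, and write $\bar\lambda=\max\{1,\lambda_*\}$.

The sets $\mathcal C_\lambda$ grow with $\lambda$ and are closed under multiplication by nonnegative scalars. They are also *upward closed*: if $g\in\mathcal C_\lambda$ and $g'\ge g$, then $g'\in\mathcal C_\lambda$. Every vector of $\mathcal C_\lambda$ is lexicographically nonnegative. Hence, if $\mu(z)-\mu(x)\in\mathcal C_\lambda$ for all $x$, then $z$ is optimal and $\lambda_*\le\lambda$.

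### 2.2 Hölder Balls and Regret Guarantees

For $D\ge d$ and $L\ge1$, put $\alpha=d/D$. Let $\mathcal H(D,L)$ be the set of instances with
$$|\mu^i(x)-\mu^i(x')|\le L\|x-x'\|^\alpha\qquad\text{for all }x,x'\in\mathcal X,\ i\in[m].$$
This is the lexicographic Lipschitz model for the metric $\min\{1,L\|x-x'\|^\alpha\}$, whose covering dimension is $D$. The Lipschitz ball $\mathcal H(d,1)$ is contained in every $\mathcal H(D,L)$.

Fix $p\ge0$. An algorithm is **$(p,B)$-bounded** on a class if every instance of the class satisfies
$$\mathrm E[R^i(T)]\le\bar\lambda^{\,p+i-1}B,\qquad i\in[m].$$
It has **rate $(p,\sigma)$** on the class if this holds for all $T$ with $B=C(\ln T)^cT^{1-\sigma}$, for some constants $C$ and $c$. Since $\bar\lambda^{i-1}\le\Lambda^i(\lambda_*)\le m\bar\lambda^{i-1}$, the case $p=0$ is the trade-off dependence of an optimally tuned ADLO. Thus $p$ measures the surcharge that we accept for not knowing $\lambda_*$.

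Throughout, we write
$$h=\lfloor m/2\rfloor,\qquad\kappa=p/h,\qquad M=L^{\frac D{D+2}}T^{\frac{D+1}{D+2}}.$$
For $B>0$, define
$$E_1(B)=T\Big(\frac{L^D}B\Big)^{\frac1{D+1}},\qquad E_2(B)=T\Big(\frac{L^D}B\Big)^{\frac{1+\kappa}{D+2}},\qquad E_3(B)=M\Big(\frac MB\Big)^{1/\kappa}.$$
When $p=0$, we set $E_3(B)=0$ if $M\le B$ and $E_3(B)=\infty$ otherwise. The **adaptation frontier** is
$$\Phi_{D,L}(B)=\min\big\{T,\ \max\{B,E_1(B),E_2(B),E_3(B)\}\big\}.$$
The term $E_1$ is the single-objective cost of unknown smoothness. The term $E_2$ arises because exploring for the first objective can be expensive for the others. The term $E_3$ is the cost of hidden ties.

## 3 Related Work

We review the two lines of research that meet in this paper.

### 3.1 Lipschitz Bandits and Unknown Smoothness

For a known metric, minimax rates and zooming bounds are due to Kleinberg (2004), Kleinberg et al. (2008) and Bubeck et al. (2011a). Bubeck et al. (2011b) adapted to the Lipschitz constant under additional regularity. Locatelli and Carpentier (2018) showed that the minimax rates of different Hölder classes cannot be attained together. Krishnamurthy et al. (2019) studied the analogous question for the Lipschitz constant.

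The closest result is that of Hadiji (2019). For one objective on $[0,1]$, he identified the frontier $\max\{B,E_1(B)\}$ up to logarithmic factors. We follow his formulation of adaptation.

Several of our tools have earlier sources. Keeping information from fine grids while playing on coarse ones is an idea of Hadiji (2019). Acting on a hypothesis until the data refute it is in the spirit of Lepski (1991) and Pacchiano et al. (2020). Hiding a peak in one of many balls, and nesting such peaks, are techniques of Kleinberg (2004) and Kleinberg et al. (2008). The hidden tie is related in spirit to the nonexistence of adaptive confidence intervals (Low, 1997).

### 3.2 Lexicographic Bandits

Tekin and Turgay (2018) treated contextual bandits with two ranked objectives and known smoothness. Hüyük and Tekin (2021) proved upper and lower bounds of order $T^{2/3}$, up to logarithms, for finitely many arms without prior information. Our model, and the idea of propagating errors by induction over the objectives, come from Xue et al. (2025). Later $\sqrt T$ bounds for finitely many arms and for matrix arms again take the trade-off as input (Xue et al., 2026a,b). We know of no earlier result on adapting to the smoothness and the trade-off together.

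## 4 Learning without the Metric and the Trade-off

In this section we present an algorithm and then prove its regret bound.

### 4.1 Algorithm

The algorithm is called Scheduled Testing under Lexicographic Ordering (STLO). It runs a fixed sequence of tests. The test $(K,\delta,\lambda)$ acts on the hypothesis that $\lambda_*\le\lambda$ and that a grid of size $K$ contains a $\delta$-optimal arm.

Let $G_K$ consist of the centers of the $\lfloor K^{1/d}\rfloor^d$ equal subcubes of $\mathcal X$. Then $|G_K|\le K$, and every arm lies within $K^{-1/d}$ of $G_K$. We use the parameter sets
$$\mathcal P=\{(K,\delta):K,1/\delta\in\{1,2,4,\dots\},\ K/\delta^2\le T\},\qquad\mathcal L=\{1,2,4,\dots\}\cap[1,T].$$

All tests share their data. Let $n(x)$ be the current number of plays of $x$ and $\hat\mu(x)$ its empirical mean. Put $r(x)=\sqrt{\gamma/n(x)}$, where $\gamma=2\ln(4mT^3)$. An arm $y$ is **$(\delta,\lambda)$-plausible** if $n(y)=0$, or if
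$$\hat\mu(y)-\hat\mu(z)+\big(r(y)+r(z)+2\delta\big)\mathbf 1\in\mathcal C_\lambda\qquad\text{for every arm }z\text{ played so far}.\tag{1}$$
A pair $(K,\delta)\in\mathcal P$ is **terminal** if $K/\delta^2\ge T/32$.

---
**Algorithm 1** Test$(K,\delta,\lambda)$

1. Set $q=\infty$ if $(K,\delta)$ is terminal, and $q=\delta^{-2}$ otherwise.
2. For each $y\in G_K$ in turn, play $y$ while it is $(\delta,\lambda)$-plausible, but at most $q$ times.

---
**Algorithm 2** STLO

**Input:** horizon $T$, budget $B\in(0,T]$, exponent $p\ge0$.

- *Stage 0.* For each $(K,\delta)\in\mathcal P$ with $K/\delta^2\le B$, play every arm of $G_K$ exactly $\delta^{-2}$ times.
- *Stage 1.* Run all tests in $\mathcal P\times\mathcal L$ with $\lambda^hK/\delta\le B$ and $\lambda^hK/\delta^2\le T$, in nondecreasing order of the *index* $\lambda^hK/\delta^2$.
- *Stage 2.* For each *level* $\lambda\in\mathcal L$ in increasing order, run Test$(K,\delta,\lambda)$ for all $(K,\delta)\in\mathcal P$ with $K/\delta\le\lambda^pB$.

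Stop when $T$ rounds have been played. If the schedule ends earlier, play arbitrarily.

---

The inputs $B$ and $p$ are not assumptions about the instance. They select a point of the frontier.

**Theorem 1** *There is a constant $C_{m,p}$, depending only on $m$ and $p$, with the following property. For all $D\ge d$, $L\ge1$ and $\mu\in\mathcal H(D,L)$, STLO satisfies*
$$\mathrm E[R^i(T)]\le C_{m,p}(\ln T)^{7/2}\,\bar\lambda^{\,p+i-1}\,\Phi_{D,L}(B),\qquad i\in[m].$$

### 4.2 Analysis

We first establish five lemmas. Let $a$ be the power of two with $\bar\lambda\le a<2\bar\lambda$.

**Lemma 1** *With probability at least $1-1/T$, we have $|\hat\mu^i(x)-\mu^i(x)|\le r(x)$ at all times, for all $i$ and all played grid arms $x$.*

**Proof.** The grids contain at most $2T$ arms in total. Fix an arm, an objective and $n\le T$. By the sub-Gaussian martingale bound, the probability that the arm is played $n$ times and the average of these $n$ noise terms exceeds $\sqrt{\gamma/n}$ in absolute value is at most $2e^{-\gamma/2}$. A union bound gives $4mT^2e^{-\gamma/2}=1/T$. ■

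For the rest of this section we work on the event of Lemma 1. The next lemma compares the true trade-off with a hypothesized one. An overestimate is paid for only at every second objective, which explains the role of $h=\lfloor m/2\rfloor$.

**Lemma 2** *Let $\lambda\ge1$ and $\omega\ge0$. If $u\in\mathcal C_a$ and $\omega\mathbf 1-u\in\mathcal C_\lambda$, then*
$$u^i\le m\,a^{i-1}\max\{1,\lambda/a\}^h\,\omega,\qquad i\in[m].$$

**Proof.** Put $P_i=a^{\lfloor(i-1)/2\rfloor}\lambda^{\lfloor i/2\rfloor}=a^{i-1}(\lambda/a)^{\lfloor i/2\rfloor}$, which is nondecreasing in $i$. It suffices to prove $u^i\le iP_i\omega$, which we do by induction.

The hypotheses give $0\le u^1\le\omega$ and, for $i\ge2$,
$$u^i\le(1+\lambda)\omega+\lambda\max_{j<i}(-u^j).$$
This settles $i=1$ and $i=2$. For $i\ge3$ and $2\le j<i$, we have
$$-u^j\le a\max_{l<j}u^l\le a(i-2)P_{i-2}\,\omega.$$
Since $\lambda aP_{i-2}=P_i$ and $1+\lambda\le2P_i$, the claim follows. ■

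Call $(K,\delta)$ **accurate** if some $z\in G_K$ has $\Delta(z)\le\delta\mathbf 1$. Call a test **valid** if its pair is accurate and $\lambda\ge\min\{a,1/\delta\}$. An **$\eta$-anchor** is a grid arm $z$ with $\Delta(z)\le\eta\mathbf 1$ and $n(z)\ge\eta^{-2}$. It remains an anchor at all later times and for all larger $\eta$. The algorithm does not need to recognize anchors.

**Lemma 3** *For each $\varepsilon\in(0,1]$ there is an accurate pair, with $K$ and $1/\delta$ in $\{1,2,4,\dots\}$, such that*
$$\delta\le4\varepsilon,\qquad\frac K\delta\le\frac{L^D}{\varepsilon^{D+1}},\qquad\frac{L^D}{32\,\varepsilon^{D+2}}\le\frac K{\delta^2}\le\frac{L^D}{\varepsilon^{D+2}}.$$
*We call it the pair of scale $\varepsilon$.*

**Proof.** Let $K$ be the largest power of two not exceeding $(L/\varepsilon)^D$. Let $\delta$ be the integer power of two in $[2\varepsilon,4\varepsilon)$, replaced by 1 if it exceeds 1. Then $\varepsilon\le\delta\le4\varepsilon$, which gives the inequalities. The grid point $z$ nearest to $x_*$ satisfies
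$$\Delta^i(z)\le\min\{1,LK^{-1/D}\}\le\min\{1,2\varepsilon\}\le\delta.\qquad■$$

**Lemma 4** *A valid test that finishes before the horizon is not terminal, and it leaves a $\delta$-anchor.*

**Proof.** Take $y\in G_K$ with $\Delta(y)\le\delta\mathbf 1$. The vector in (1) is at least
$$\mu(y)-\mu(z)+2\delta\mathbf 1\ge\Delta(z)+\delta\mathbf 1.$$
The right-hand side lies in $\mathcal C_a$. It also lies in $\mathcal C_{1/\delta}$, because its first coordinate is at least $\delta$ and the others are at least $-1$. Thus $y$ is always plausible, and the test leaves $y$ only after $q$ plays. ■

The next bound holds whether or not the hypothesis under test is true.

**Lemma 5** *If an $\eta$-anchor exists when Test$(K,\delta,\lambda)$ starts, then the regret of this test on objective $i$ is at most $96m\sqrt\gamma\,a^{i-1}W$, where*
$$W=\max\{1,\lambda/a\}^h\Big(\frac K\delta+\eta\frac K{\delta^2}\Big).$$

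**Proof.** The test lasts $\tau\le32K/\delta^2$ rounds. At most $K$ of them are first plays of an arm, and each of these costs at most 1.

In any other round, let $y$ be the arm played and apply (1) with the anchor $z$. The vector in (1) is at most
$$-\Delta(y)+\big(\eta+2r(y)+2r(z)+2\delta\big)\mathbf 1.$$
Since $r(z)\le\sqrt\gamma\,\eta$, upward closure gives
$$\omega\mathbf 1-\Delta(y)\in\mathcal C_\lambda,\qquad\omega=2r(y)+2\delta+3\sqrt\gamma\,\eta.$$
Lemma 2 therefore applies with $u=\Delta(y)$.

By $\sum_{k\le n}k^{-1/2}\le2\sqrt n$ and the Cauchy–Schwarz inequality, the values of $\omega$ sum to at most
$$4\sqrt{\gamma K\tau}+2\delta\tau+3\sqrt\gamma\,\eta\tau\le87\sqrt\gamma\,\frac K\delta+96\sqrt\gamma\,\eta\frac K{\delta^2}.$$
Adding the first plays completes the proof. ■

**Proof of Theorem 1.** Write $\Phi=\Phi_{D,L}(B)$, $E_j=E_j(B)$ and $\rho=L^D/B$. Since $R^i(T)\le T$, we may assume $\Phi<T/2$. Then $\Phi=\max\{B,E_1,E_2,E_3\}$ and $\rho<1$. We show that the schedule fills the horizon and that every test that is started has $W=O(a^p\Phi)$, with a constant depending only on $m$ and $p$.

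*Step 1: The schedule fills the horizon.* Put $\varepsilon_T=M/T=(L^D/T)^{1/(D+2)}<1$. By Lemma 3, the pair $(K_T,\delta_T)$ of scale $\varepsilon_T$ belongs to $\mathcal P$, is terminal, and has $K_T/\delta_T\le M$.

Let $\lambda_{\max}=\max\mathcal L>T/2$. We claim that $M\le\lambda_{\max}^pB$. For $p=0$, this holds because $E_3$ is finite. For $p>0$, its failure would give $E_3>M\lambda_{\max}^h>T/2$.

Hence Test$(K_T,\delta_T,\lambda_{\max})$ is scheduled. It is valid because $\lambda_{\max}\ge1/\delta_T$. By Lemma 4, if it is reached, it runs until the horizon.

*Step 2: Anchors from Stages 0 and 1.* Stage 0 includes the pair of scale $\varepsilon_0=\rho^{1/(D+2)}$, so it leaves a $4\varepsilon_0$-anchor. For $0<N\le T$, define
$$\xi=(a^h\rho)^{\frac1{D+1}},\qquad\varepsilon(N)=\max\Big\{\xi,\ \big(a^hL^D/N\big)^{\frac1{D+2}}\Big\}.$$
If $\varepsilon(N)\le1$, the pair of this scale satisfies $a^hK/\delta\le B$ and $a^hK/\delta^2\le N$. In particular $a\in\mathcal L$, and Test$(K,\delta,a)$ is a valid test of Stage 1 with index at most $N$.

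Consequently, whether or not $\varepsilon(N)\le1$, a $4\min\{\varepsilon_0,\varepsilon(N)\}$-anchor exists once all Stage 1 tests of index at most $N$ have finished.

Put $\varepsilon_1=\min\{\varepsilon_0,\varepsilon(T)\}$. We claim that
$$T\varepsilon_1\le a^p\Phi.\tag{2}$$
Indeed, $(a^hL^D/T)^{1/(D+2)}=(\xi^{D+1}B/T)^{1/(D+2)}\le\max\{\xi,B/T\}$, and so
$$\varepsilon_1\le\max\big\{B/T,\ \min\{\varepsilon_0,\xi\}\big\}.$$
If $\kappa\ge1/(D+1)$, then $T\xi\le a^pE_1$. Otherwise $\theta=\kappa(D+1)\in[0,1)$, and
$$T\min\{\varepsilon_0,\xi\}\le T\xi^\theta\varepsilon_0^{1-\theta}=a^p\,T\rho^{\frac{1+\kappa}{D+2}}=a^pE_2.$$
This proves (2).

*Step 3: Tests of Stage 1.* A test of index $N$ starts with an $\eta$-anchor for $\eta=4\min\{\varepsilon_0,\varepsilon(N/2)\}$. Therefore $W\le B+N\eta$. The product $N\eta$ is nondecreasing in $N$, and $\varepsilon(T/2)\le2\varepsilon(T)$. By (2),
$$W\le B+8T\varepsilon_1\le9a^p\Phi.$$

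*Step 4: Tests of Stage 2 with $\lambda\le a$.* A $4\varepsilon_1$-anchor exists, so
$$W\le a^pB+4T\varepsilon_1\le5a^p\Phi.$$

*Step 5: Tests of Stage 2 with $\lambda\ge2a$.* Put $b=(\lambda/2)^pB$. Level $\lambda/2\ge a$ finished before the horizon, so by Lemma 4 it did not include $(K_T,\delta_T)$. Hence $B\le b<M$. This is impossible for $p=0$, where $M\le B$, so assume $p>0$.

Let $\varepsilon=(L^D/b)^{1/(D+1)}$. From $B\le b<M$ we get $\varepsilon_T<\varepsilon<1$. The pair of scale $\varepsilon$ thus belongs to $\mathcal P$ and has $K/\delta\le b$. It was tested at level $\lambda/2$ and left a $4\varepsilon$-anchor. Since $b<M\le\varepsilon T$, the current test has
$$W\le\lambda^h(2^pb+4\varepsilon T)\le2^h(2^p+4)f(b),\qquad f(b)=\Big(\frac bB\Big)^{1/\kappa}T\Big(\frac{L^D}b\Big)^{\frac1{D+1}}.$$
The function $f$ is a constant multiple of a power of $b$, so it is monotone. As $f(B)=E_1$ and $f(M)=E_3$, we conclude that $f(b)\le\Phi$.

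*Step 6: Summation.* Put $J=1+\log_2T$. Stage 0 costs at most $J^2B$, and there are at most $2J^3$ tests. Failure of Lemma 1 adds at most 1 to the expected regret. Lemma 5 and $a<2\bar\lambda$ now give the theorem. ■

## 5 Lower Bound

We now show that every term of the frontier is necessary.

**Theorem 2** *Let $D\ge d$, $L\ge1$ and $0<B\le B'$. If an algorithm is $(p,B)$-bounded on $\mathcal H(d,1)$ and $(p,B')$-bounded on $\mathcal H(D,L)$, then*
$$B'\ge\frac1{64}\,\Phi_{D,L}(64B).$$

**Remark 1** Take any algorithm that is $(p,B)$-bounded on the Lipschitz ball. By Theorems 1 and 2, STLO with input $\min\{T,64B\}$ matches each of its guarantees $B'\ge B$, on all Hölder balls at once, up to a factor $O((\ln T)^{7/2})$.

**Remark 2** The proof uses the dependence on $\lambda_*$ only for the first objective. For the other objectives it uses only instances with $\lambda_*\le1$. Allowing their bounds to grow faster with $\lambda_*$ therefore does not help.

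The proof rests on one construction, used in two ways. Part (a) below hides a strictly better arm, and part (b) hides a tie.

**Lemma 6** *Let $\varepsilon\in(0,1]$ and $\lambda\ge1$ satisfy $\lambda^h\varepsilon\le1$, and put*
$$Q=\min\{\varepsilon T/64,\ 4L^D\varepsilon^{-D-1}\}.$$
*Both of the following statements hold for every algorithm.*

*(a) Either some instance of $\mathcal H(d,1)$ with $\lambda_*\le1$ has $\mathrm E[R^{2h}(T)]>\lambda^hQ$, or some instance of $\mathcal H(D,L)$ with $\lambda_*\le\lambda$ has $\mathrm E[R^1(T)]\ge\varepsilon T/32$.*

*(b) Either some instance of $\mathcal H(d,1)$ with $\lambda_*\le\lambda$ has $\mathrm E[R^1(T)]>Q$, or some instance of $\mathcal H(D,L)$ with $\lambda_*\le1$ has $\mathrm E[R^{2h}(T)]\ge\lambda^h\varepsilon T/32$.*

**Proof.** *Gap vectors.* Let $e_1$ be the first unit vector. Define $g^i=(-1)^{i-1}\lambda^{\lfloor i/2\rfloor}$ and $\tilde g=e_1-g$, so that
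$$g=(1,-\lambda,\lambda,-\lambda^2,\lambda^2,\dots),\qquad\tilde g=(0,\lambda,-\lambda,\lambda^2,-\lambda^2,\dots).$$
Each negative coordinate of $g$ equals $-\lambda$ times the preceding coordinate, so $g\in\mathcal C_\lambda$. In the same way $\tilde g\in\mathcal C_1$. Note that $g^1=1$ and $\tilde g^{2h}=\lambda^h$.

Put $\delta=\varepsilon/16$. Take $(u,v)=(\delta\tilde g,\delta g)$ for (a), and $(u,v)=(\delta g,\delta\tilde g)$ for (b). In both cases $u+v=\delta e_1$ and $\|u\|_\infty\le1/16$.

*Instances.* Let $\varphi(x)=\min\{1,2x^{(1)}\}$, where $x^{(1)}$ is the first coordinate of $x$. Put $r=(2\delta/L)^{1/\alpha}\le1/8$. The cube $[1/2,1]^d$ contains
$$N=\lfloor1/(4r)\rfloor^d\ge(8r)^{-d}=8^{-d}(8L/\varepsilon)^D\ge(L/\varepsilon)^D$$
disjoint open balls of radius $r$. Let $z_1,\dots,z_N$ be their centers and put $\psi_k(x)=(1-\|x-z_k\|/r)_+$. Then $\sum_k\psi_k\le\varphi$. Define
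$$\mu_0=\tfrac12\mathbf 1-\varphi u,\qquad\mu_k=\mu_0+\delta\psi_ke_1\quad(k\in[N]).$$
All values lie in $[0,1]$. The map $\mu_0$ is $1/8$-Lipschitz. Moreover,
$$\delta|\psi_k(x)-\psi_k(x')|\le\delta\min\{1,\|x-x'\|/r\}\le\delta(\|x-x'\|/r)^\alpha=\tfrac L2\|x-x'\|^\alpha.$$
Hence $\mu_0\in\mathcal H(d,1)$ and $\mu_k\in\mathcal H(D,L)$.

Under $\mu_0$, the origin is optimal and $\Delta(x)=\varphi(x)u$. Under $\mu_k$,
$$\mu_k(z_k)-\mu_k(x)=(1-\psi_k(x))\,\delta e_1-(1-\varphi(x))\,u\ge(1-\varphi(x))\,v,$$
so $z_k$ is optimal. The memberships $g\in\mathcal C_\lambda$ and $\tilde g\in\mathcal C_1$ give the bounds on $\lambda_*$ stated in the lemma. With $S=\sum_{t\le T}\varphi(x_t)$, we obtain
$$R^i(T)=u^iS\ \text{ under }\mu_0,\qquad R^i(T)\ge v^i(T-S)\ \text{ under }\mu_k.\tag{3}$$

*Change of measure.* Let $\mathrm P_k$ be the law of the history under $\mu_k$, with expectation $\mathrm E_k$. Put
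$$n=Q/\delta=\min\{T/4,\ 64L^D\varepsilon^{-D-2}\}.$$
If $\mathrm E_0[S]>n$, then (3) gives the first alternative.

Otherwise, the chain rule for Kullback–Leibler divergence gives
$$\frac1N\sum_{k=1}^N\mathrm{KL}(\mathrm P_0,\mathrm P_k)=\frac{\delta^2}{2N}\,\mathrm E_0\Big[\sum_{t,k}\psi_k(x_t)^2\Big]\le\frac{\delta^2n}{2N}\le\frac18.$$
By Pinsker's inequality, some $\mathrm P_k$ is within total variation distance $1/4$ of $\mathrm P_0$. Since $0\le S\le T$, it satisfies $\mathrm E_k[S]\le n+T/4\le T/2$. Now (3) gives the second alternative. ■

**Proof of Theorem 2.** The claim is immediate if $B\ge T$, so assume $B<T$. Put $\rho=L^D/B$.

Suppose that $\varepsilon$ and $\lambda$ are as in Lemma 6 and that $\lambda^hL^D\varepsilon^{-D-1}\ge B$. The first alternative of (a) gives $B>\lambda^hQ$. This forces $Q=\varepsilon T/64$, and hence $B'\ge B>\varepsilon T/64$. The second alternative gives $\lambda^pB'\ge\varepsilon T/32$. In either case,
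$$64B'\ge\lambda^{-p}\varepsilon T.\tag{4}$$
If $\rho\ge1$, take $\varepsilon=\lambda=1$ to get $64B'\ge T$, which proves the theorem. So assume $\rho<1$. We apply (4) twice.

- With $\lambda=1$ and $\varepsilon=\rho^{1/(D+1)}$, it gives $64B'\ge E_1(B)\ge E_1(64B)$.
- With $\varepsilon=\rho^{1/(D+2)}$ and $\lambda^h=1/\varepsilon$, it gives $64B'\ge E_2(B)\ge E_2(64B)$.

It remains to treat $E_3$. If $M\le64B$, then $E_3(64B)\le64B\le64B'$. If $M>64B$, take
$$\varepsilon=M/T<1,\qquad\lambda^h=\min\big\{1/\varepsilon,\ (M/(64B))^{1/\kappa}\big\},$$
where the second entry is $\infty$ for $p=0$. Then $Q=M/64\ge\lambda^pB$, which excludes the first alternative of (b). The second alternative gives
$$32B'\ge\lambda^hM=\min\{T,E_3(64B)\}.$$
Together with $B'\ge B$, these inequalities prove the theorem. ■

## 6 The Limits of Parameter-free Learning

We first translate the two theorems into exponents, with the calculations in Appendix A. We then give a fixed instance on which learning fails.

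### 6.1 Adaptive Rates

Call $(\sigma_0,\sigma)$ **feasible at $D$** if
$$(D+1)\sigma\le1-\sigma_0,\qquad(D+2)\sigma\le(1+\kappa)(1-\sigma_0),\qquad\sigma_0+\kappa\sigma\le\frac{1+\kappa}{D+2}.\tag{5}$$

**Corollary 1** *Let $d\le D_0\le D$ and $0<\sigma\le\sigma_0$. Some algorithm has rate $(p,\sigma_0)$ on $\mathcal H(D_0,1)$ and rate $(p,\sigma)$ on $\mathcal H(D,1)$ if and only if $(\sigma_0,\sigma_0)$ is feasible at $D_0$ and $(\sigma_0,\sigma)$ is feasible at $D$. STLO with $B=T^{1-\sigma_0}$ attains these rates for all such $D$ and $\sigma$ simultaneously.*

For $\sigma_0<1$, the first two inequalities in (5) allow a positive $\sigma$ for every $D$. The third does not.

**Corollary 2** *Let $0<\sigma_0<1$ and $D\ge d$. Suppose an algorithm has rate $(p,\sigma_0)$ on $\mathcal H(d,1)$, even if only for the first objective. If $(D+2)\sigma_0>1+\kappa$, then for every large $T$ some instance of $\mathcal H(D,1)$ with $\lambda_*\le1$ has $\mathrm E[R^{2h}(T)]\ge T/32$.*

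*Conversely, if $(D+2)\sigma_0<1+\kappa$, then STLO with $B=T^{1-\sigma_0}$ has rate $(p,\sigma)$ on $\mathcal H(D,1)$ for some $\sigma>0$.*

The two unknowns also interact when the payoffs are Lipschitz and only the scale of the metric is missing.

**Corollary 3** *Let $p,q\ge0$. The bound*
$$\mathrm E[R^i(T)]=\widetilde O\big(L^q\,\bar\lambda^{\,p+i-1}\,T^{\frac{d+1}{d+2}}\big),\qquad i\in[m],$$
*can be attained by one algorithm, uniformly over $L\ge1$ and $\mu\in\mathcal H(d,L)$, if and only if*
$$p\ge\frac{\lfloor m/2\rfloor}{d+1}\qquad\text{and}\qquad q\ge\max\Big\{\frac d{d+1},\ \frac d{d+2}\Big(1+\frac{\lfloor m/2\rfloor}p\Big)\Big\}.$$

**Remark 3** At the smallest possible $p$, an unknown Lipschitz constant costs $L^d$. If $L$ is known, Theorem 1 with the same $p$ and $B=\min\{T,M\}$ gives the usual factor $L^{d/(d+2)}$.

### 6.2 A Single Hard Instance

The instance in Corollary 2 depends on $T$. This dependence can be removed for algorithms that handle every Lipschitz constant.

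**Theorem 3** *Let $p\ge0$ and $\sigma_0>0$. Suppose that, for every $L\ge1$, an algorithm has rate $(p,\sigma_0)$ for the first objective on $\mathcal H(d,L)$, with constants that may depend arbitrarily on $L$. If $D\ge d$ and $(D+2)\sigma_0>1+p$, then there is an instance $\mu\in\mathcal H(D,1)$ with $\lambda_*=0$ and*
$$\limsup_{T\to\infty}\frac{\mathrm E[R^2(T)]}T\ge\frac18.$$

**Proof.** Let $\varphi$ and $S$ be as in Lemma 6. All instances below have $\mu^2=\frac12+\frac14\varphi$ and $\mu^i=\frac12$ for $i\ge3$, so we specify only the first objective. Choose $s$ with
$$\frac1{D+2}<s<\frac{\sigma_0}{1+p}.$$

We construct increasing horizons $T_k$, nested closed cubes $Y_k$, and Lipschitz functions
$$f_k=\frac12-\sum_{l\le k}\delta_l(\varphi-\psi_l),\qquad0\le\psi_l\le\varphi,\qquad\psi_l=1\text{ on }Y_l.$$
Start with $T_0=1$, $Y_0=[1/2,1]^d$ and $f_0=1/2$.

At step $k\ge1$, let $T$ be large and put $\delta=T^{-s}$. Consider the base instance with first objective $f_{k-1}-\delta\varphi$. Its Lipschitz constant is bounded independently of $T$. The origin is optimal, $\Delta^1\ge\delta\varphi$ and $\Delta^2=-\varphi/4$, so $\bar\lambda\le1/\delta$. On this instance the assumed guarantee gives
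$$\frac{\mathrm E[S]}T\le\frac{\mathrm E[R^1(T)]}{\delta T}=\widetilde O\big(T^{s(1+p)-\sigma_0}\big)\longrightarrow0.$$

Put $r=2(2^{k+2}\delta)^{1/\alpha}$. For large $T$, the cube $Y_{k-1}$ contains $N\ge c_k\delta^{-D}$ disjoint open balls of radius $r$, where $c_k>0$ does not depend on $T$. On the base instance, one of these balls is played at most $T/N$ times in expectation. Let $z$ be its center and define
$$\psi(x)=\min\big\{1,\ (2-2\|x-z\|/r)_+\big\}.$$
Adding $\delta\psi$ to the first objective changes the law of the history by a Kullback–Leibler divergence of at most
$$\frac{T\delta^2}{2N}=O\big(T^{1-s(D+2)}\big)\longrightarrow0.$$
By Pinsker's inequality, we can therefore fix $T=T_k>T_{k-1}$ so that two conditions hold:

- The instance with first objective $f_k=f_{k-1}-\delta\varphi+\delta\psi$ has $\mathrm E[S]\le T_k/4$ at horizon $T_k$.
- The height satisfies $\delta\le2^{-k-3}T_{k-1}^{-1/2}$.

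Set $\delta_k=\delta$ and $\psi_k=\psi$, and let $Y_k$ be the closed ball of radius $r/2$ around $z$.

Now let $\mu^1=\lim_kf_k$, which takes values in $[3/8,1/2]$. The $\alpha$-Hölder constant of $\delta_k\psi_k$ is at most $\delta_k(2/r)^\alpha=2^{-k-2}$. That of $\delta_k\varphi$ is at most $2\delta_k\le2^{-k-2}$. Summing over $k$ shows that $\mu\in\mathcal H(D,1)$.

A point of $\bigcap_kY_k$ maximizes all objectives at once. Hence $\lambda_*=0$ and $R^2(T)=(T-S)/4$.

Finally, $|\mu^1-f_k|\le\sum_{l>k}\delta_l\le T_k^{-1/2}/16$. At horizon $T_k$, the laws under these two instances have divergence at most $1/512$, and thus total variation distance at most $1/32$. So $\mathrm E[S]\le T_k/2$ under $\mu$, which gives $\mathrm E[R^2(T_k)]\ge T_k/8$ for every $k$. ■

## 7 Further Discussion

We compare our results with the two cases in which only one quantity is unknown.

### 7.1 Known Trade-off

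Suppose $\lambda\ge\lambda_*$ is known, and take the weights $(1+\lambda)^{m-i}$ of Xue et al. (2025, Section 8.4). For $g\in\mathcal C_\lambda$, put $S_k=\sum_{i\le k}(1+\lambda)^{k-i}g^i$. From $S_{k+1}=(1+\lambda)S_k+g^{k+1}$, induction gives $S_k\ge\max_{i\le k}g^i$.

Each $R^i(T)$ is therefore at most $m(1+\lambda)^{m-1}$ times the regret for the weighted average of the objectives. This average obeys the same Hölder and noise assumptions.

For $d=1$ and $B\ge\sqrt T$, Theorem 2 of Hadiji (2019) bounds the single-objective regret by $O((\log B)^{3/2}\max\{B,E_1(B)\})$, without knowledge of $\alpha$ or $L$. Halving the payoffs meets his noise normalization. Taking $B=T^{2/3}$ gives the second row of the table in Section 1. In particular, the regret is sublinear for every $\alpha>0$.

### 7.2 Known Metric

Set $D_0=D$ and $\sigma_0=\sigma$ in Corollary 1. The best rate on a single ball is then
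$$\sigma=\min\Big\{\frac1{D+2},\ \frac{1+\kappa}{D+3+\kappa}\Big\},$$
which is always positive. The linear regret of Corollary 2 thus requires both unknowns.

This special case also bears on the questions of Xue et al. (2025). For $p=0$, the optimal worst-case regret has order $T^{(D+2)/(D+3)}$ for every $m$, a continuum analogue of the $T^{2/3}$ rate of Hüyük and Tekin (2021). On the cube, all zooming numbers are $O(r^{-d})$. A parameter-free algorithm with the guarantee of ADLO at $\lambda=\lambda_*$ would therefore have rate $(0,1/(d+2))$ on $\mathcal H(d,1)$, which is not feasible.

## 8 Conclusion and Future Work

We determined, up to logarithmic factors, the worst-case cost of adapting jointly to the Hölder parameters and the local trade-off on $[0,1]^d$, for bounds proportional to $\bar\lambda^{p+i-1}$. The number of objectives and the accepted surcharge affect the frontier only through $p/\lfloor m/2\rfloor$. Given a polynomial rate on Lipschitz instances, any finite surcharge buys sublinear regret on only a bounded range of dimensions $D$.

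Two questions remain open. Our upper bound uses the covering dimension, and the corresponding frontier for classes with a smaller zooming dimension is unknown. For $m\ge4$, we also do not know whether a single fixed instance can witness failure throughout the range of Corollary 2.

## Appendix A. Proofs of Corollaries 1–3

**Proof of Corollary 1.** Take $L=1$ and $B=T^{1-\sigma_0}$. The conditions $E_j(B)\le T^{1-\sigma}$ for $j=1,2,3$ are exactly the three inequalities in (5). This includes $p=0$, where the third inequality says $M\le B$. Theorem 1 gives sufficiency.

For necessity, apply Theorem 2 with $B=C(\ln T)^cT^{1-\sigma_0}$ and $B'=C(\ln T)^cT^{1-\sigma}$. Since $\sigma>0$, we have $64B'<T$ for large $T$. Hence $E_j(64B)\le64B'$ for each $j$, and comparing powers of $T$ gives (5). The same argument with $(D_0,\sigma_0)$ in place of $(D,\sigma)$ gives the other condition. ■

**Proof of Corollary 2.** Apply Lemma 6(b) with $L=1$, $\varepsilon=T^{-1/(D+2)}$ and $\lambda^h=1/\varepsilon$. Then $Q=T^{1-1/(D+2)}/64$. On Lipschitz instances with $\lambda_*\le\lambda$, the assumed bound for the first objective is
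$$\widetilde O\big(T^{\frac\kappa{D+2}+1-\sigma_0}\big)=o(Q).$$
So the second alternative holds for large $T$, which proves the first claim.

If $(D+2)\sigma_0<1+\kappa$, then (5) holds for all small $\sigma>0$. Theorem 1 then gives the converse. ■

**Proof of Corollary 3.** Put $D=d$ and $B_0=T^{(d+1)/(d+2)}$. For $p>0$,
$$E_1(B_0)=L^{\frac d{d+1}}B_0,\qquad E_3(B_0)=L^{\frac d{d+2}\left(1+\frac1\kappa\right)}B_0.\tag{6}$$

Suppose the stated conditions hold, so that $\kappa\ge1/(d+1)$. If $L^d\le B_0$, then $E_2(B_0)\le E_1(B_0)$. Otherwise $E_1(B_0)\ge T$. In both cases $\Phi_{d,L}(B_0)\le L^qB_0$, and Theorem 1 gives sufficiency.

For necessity, Corollary 1 with $D_0=D=d$ and $\sigma_0=\sigma=1/(d+2)$ gives $\kappa\ge1/(d+1)$. Next take $L=T^\zeta$, where $\zeta>0$ and $q\zeta<1/(d+2)$. Apply Theorem 2 with $B=C(\ln T)^cB_0$ and $B'=L^qB$. For large $T$ we have $64B'<T$, so $E_1(64B)$ and $E_3(64B)$ are at most $64B'$. By (6), comparing powers of $T$ gives both lower bounds on $q$. ■
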